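# Which P-matrix complementarity constraints can be smoothed without spurious stationary points?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study smoothing methods for mathematical programs with complementarity constraints $0\le My+b(x)\perp y\ge0$, where $M$ is a P-matrix. Neither strict complementarity nor linear independence is assumed. A smoothing replaces each complementarity condition by a nearby monotone $C^1$ curve, whose shape and size may be chosen separately for every pair. We show that, for all data $b$, some sequence of smoothings has only Clarke stationary points of the reduced problem as limits of its stationary points if and only if $M$ is diagonal. Firstly, for diagonal $M$, such a sequence is obtained by averaging a rounded Fischer–Burmeister curve over many radii. Secondly, for every nondiagonal $M$, we construct a program with no stationary point on which every sufficiently fine smoothing has a local minimizer in a fixed bounded set. The same happens for one fixed program with affine data. Finally, for a given linear map $b$, a suitable smoothing always exists with one upper-level variable, but need not exist with two.

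**Keywords:** Complementarity constraints; Smoothing function; P-matrix; Gradient consistency; Spurious local minimizer

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & x\in X,\\
& 0\le F(x,y):=My+b(x)\perp y\ge0 ,
\end{aligned}\tag{1}
$$

where $X\subseteq\mathbb R^n$ is closed and convex, $f:\mathbb R^{n+m}\to\mathbb R$ and $b:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $M$ is a P-matrix, that is, all its principal minors are positive. The lower level has a unique solution $y(x)$, so (1) amounts to minimizing the locally Lipschitz function $\phi(x)=f(x,y(x))$ over $X$. We refer to [1] for background and applications.

Li and Zhang [2] treat the complementarity constraints with a modification of the Fischer–Burmeister function taken from [3]. It replaces the corner of each complementarity set by a quarter circle of radius $\varepsilon$ and leaves the rest unchanged. Their analysis does not require the MPCC linear independence constraint qualification (MPCC-LICQ). Instead, it assumes lower-level strict complementarity (LLSC) at the accumulation points, which keeps these points off the quarter circles.

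Without LLSC, the quarter circles can create local minimizers even when $\phi(x)=x$ (Example 1 below). This leads to the question studied here: *can a better choice of curves, adapted to each pair and to the problem, make LLSC unnecessary?*

Earlier work analyses particular smoothings; see [4–6] and the family of functions in [7]. Fukushima and Pang [5] obtain B-stationary limits under MPCC-LICQ, second-order conditions and an asymptotic nondegeneracy condition. Chen and Fukushima [6] study the limiting behaviour of one smoothing for P-matrix constraints. Under weaker hypotheses, conclusions are usually expressed by multiplier conditions such as C- or M-stationarity; see [8] and, for recent methods, [9, 10]. Without MPCC-LICQ, a C-stationary point need not be a stationary point of $\phi$.

The property needed to reach stationary points of $\phi$ is known as gradient consistency [11, 12]. It can be obtained by mollifying in the variable $x$ [13], but this requires integrals of the solution map and does not act on the individual constraints. To the best of our knowledge, it has not been determined when any smoothing of the individual constraints has this property. Our results are as follows.

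(a) If $M$ is diagonal, a consistent smoothing exists for every $C^1$ map $b$. It is an average of the roundings used in [2], and it is still exact away from the corner. One explicit choice of radii works for all real-analytic $b$ (Theorem 1).

(b) If $M$ is not diagonal, there is a $C^\infty$ problem (1) with $n=1$ and $\phi(x)=x$ on which every sufficiently fine smoothing has a local minimizer (Theorem 2). Together with (a), this characterizes the diagonal matrices (Corollary 1).

(c) There is a single problem (1) with affine data, $n=2$ and $m=12$, which has no stationary point and on which every sufficiently fine smoothing has a local minimizer (Theorem 3).

(d) For a given linear map $b$, a consistent smoothing always exists when $n=1$ (Proposition 2). For $n=2$ it need not exist, even when $M$ is symmetric positive definite and $m=5$ (Theorem 4).

The counterexamples use expressions that vanish on the feasible set, although their smoothed derivatives do not. The analogous device for formal derivatives is familiar from nonsmooth automatic differentiation [14]. Here it has to defeat all smoothings at once.

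## 2 Preliminaries and reformulation

Write $t_+=\max\{t,0\}$ and $I^{\mathcal C}=\{1,\dots,m\}$. The identity matrix is $E$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. A prime denotes a derivative or Jacobian. The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian, and $\mathcal N_X$ is the normal cone of $X$.

We use two facts about a P-matrix $M$ [15]. The problem $0\le My+q\perp y\ge0$ has a unique solution, which is a Lipschitz function of $q$. Also, the open cone

$$\mathcal P=\{p\in\mathbb R^m\mid p>0,\ Mp>0\}$$

is nonempty.

**Definition 1** A point $x^*\in X$ is a *stationary point* of (1) if $0\in\partial\phi(x^*)+\mathcal N_X(x^*)$.

Put $v=F(x,y)$ and $s=y-v$. The $i$th complementarity condition is equivalent to $y_i=(s_i)_+$.

**Definition 2** Let $\delta>0$. A *$\delta$-profile* is a $C^1$ function $\theta:\mathbb R\to\mathbb R$ such that

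$$0\le\theta'\le1,\qquad |\theta(t)-t_+|\le\delta\ \ (t\in\mathbb R),\qquad \theta'(-t)\le\delta,\ \ \theta'(t)\ge1-\delta\ \ (t\ge\delta).$$

A *$\delta$-smoothing* is a tuple $h=(h_1,\dots,h_m)$ of $\delta$-profiles. It replaces the complementarity conditions by

$$y_i=h_i(y_i-v_i),\quad i\in I^{\mathcal C},\qquad v=My+b(x).\tag{2}$$

A *smoothing sequence* is a sequence of $\delta_k$-smoothings $h^k$ with $\delta_k\to0$.

Thus each pair $(y_i,v_i)$ is placed on a nonincreasing $C^1$ curve close to the two half-axes. No convexity, symmetry or relation between the curves is required. The hyperbolas $y_iv_i=\mu_i$ and the functions of [7] are included.

Inside the disc $y_i^2+v_i^2<\varepsilon^2$, the function used in [2] is

$$\psi_\varepsilon(y_i,v_i)=y_i+v_i-\frac{y_i^2+v_i^2}{2\varepsilon}-\frac\varepsilon2 .$$

Outside the disc it is the Fischer–Burmeister function. Its zero set has the $\varepsilon$-profile

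$$
\theta_\varepsilon(t)=
\begin{cases}
\varepsilon+\frac12\bigl(t-\sqrt{2\varepsilon^2-t^2}\bigr),&|t|<\varepsilon,\\
t_+,&|t|\ge\varepsilon .
\end{cases}
$$

Note that $\theta_\varepsilon(t)-\theta_\varepsilon(-t)=t$, that $\theta'_\varepsilon$ is Lipschitz, and that

$$\theta_\varepsilon'(t)=\frac12+\frac{t}{2\sqrt{2\varepsilon^2-t^2}},\qquad |t|\le\varepsilon .\tag{3}$$

**Lemma 1** *There is a constant $C$, depending only on $M$, with the following property. For every $\delta$-smoothing $h$, the system (2) has a unique solution $y_h(x)$, which is $C^1$ in $x$. Moreover,*

$$\|y-y_h(x)\|\le C\,\|y-h(y-F(x,y))\|\quad\text{for all }y,\qquad \|y(x)-y_h(x)\|\le C\delta ,\tag{4}$$

*and, with $D=\operatorname{diag}(D_i)$ and $D_i=h_i'(s_i)$ evaluated at the solution,*

$$(E-D+DM)\,y_h'(x)=-D\,b'(x),\qquad \|(E-D+DM)^{-1}\|\le C.\tag{5}$$

*Proof* For $D_i\in[0,1]$, expansion by rows shows that $\det(E-D+DM)$ is a convex combination of $1$ and the principal minors of $M$. It is therefore positive, and compactness gives the bound in (5).

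The map $G(y)=y-h(y-F(x,y))$ has Jacobians of this form. By Hadamard's theorem, a $C^1$ map of $\mathbb R^m$ to itself with uniformly bounded inverse Jacobians is a diffeomorphism. Hence $G$ has a unique zero, and the implicit function theorem gives (5).

The mean value theorem, applied to each $h_i$, gives $G(y)=(E-\bar D+\bar DM)(y-y_h(x))$ with $\bar D_i\in[0,1]$. This proves (4), since $\|G(y(x))\|\le\delta$. □

The smoothed problem is therefore equivalent to

$$\min_{x\in X}\ \phi_h(x):=f(x,y_h(x)).\tag{6}$$

**Definition 3** A smoothing sequence $\{h^k\}$ is *consistent for $b$* if

$$\operatorname{dist}\bigl(y'_{h^k}(x^k),\partial y(x^*)\bigr)\to0\quad\text{whenever }x^k\to x^*.$$

Subsequences of a consistent sequence are consistent, as one sees by putting $x^k=x^*$ at the omitted indices.

**Proposition 1** *Suppose that $\{h^k\}$ is consistent for $b$, that $x^k\in X$, and that $\operatorname{dist}(-\nabla\phi_{h^k}(x^k),\mathcal N_X(x^k))\to0$. Then every accumulation point of $\{x^k\}$ is a stationary point of (1).*

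*Proof* Pass to a subsequence with $x^k\to x^*$ and $y'_{h^k}(x^k)\to J\in\partial y(x^*)$. By (4),

$$\nabla\phi_{h^k}(x^k)\to\nabla_xf(x^*,y(x^*))+J^{\mathrm T}\nabla_yf(x^*,y(x^*)).$$

Clarke's Jacobian chain rule holds with equality for a $C^1$ outer function [16, Theorem 2.6.6], so this limit belongs to $\partial\phi(x^*)$. The conclusion follows because $\mathcal N_X$ has a closed graph. □

**Example 1** Let $X=\mathbb R$, $m=2$, $M=E$, $b(x)=-(x,2x)^{\mathrm T}$ and $f=x+4y_1-2y_2$. Then $y(x)=(x_+,2x_+)^{\mathrm T}$ and $\phi(x)=x$. For the smoothing $h_1=h_2=\theta_\varepsilon$ of [2],

$$\phi_h'(x)=1+4\bigl(\theta'_\varepsilon(x)-\theta'_\varepsilon(2x)\bigr).$$

Thus $\phi_h'(\varepsilon/2)=2/\sqrt7-1<0$ and $\phi_h'(\varepsilon)=1$. For every $\varepsilon>0$, the problem (6) has a local minimizer in $(\varepsilon/2,\varepsilon)$.

We shall also need stretched curves. Let $\theta$ be an $\varepsilon$-profile with $\theta(t)=t_+$ for $|t|\ge\varepsilon$, and let $\alpha,\beta>0$. Along the curve

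$$(y_i,v_i)=\bigl(\alpha\theta(t),\ \beta(\theta(t)-t)\bigr),\qquad t\in\mathbb R,\tag{7}$$

we have $ds_i/dt=\alpha\theta'+\beta(1-\theta')\ge\min\{\alpha,\beta\}$ and $dy_i/ds_i\in[0,1]$. So $y_i$ is a $C^1$ function of $s_i$, which we denote by $\theta^{\alpha,\beta}$. It equals $(s_i)_+$ outside $[-\beta\varepsilon,\alpha\varepsilon]$, and it is a $\max\{\alpha,\beta\}\varepsilon$-profile.

## 3 Description of the algorithm

In Sections 3 and 4, $M$ is diagonal. With $a(x)=-M^{-1}b(x)$, we have $y_i(x)=(a_i(x))_+$.

Example 1 fails because both pairs are at a distance comparable to $\varepsilon$ from the corner, but have different slopes. If we average over many widely separated radii, each pair can be in this position for only one of them.

To measure the required separation, put $Z_I=\{x\mid a_i(x)=0,\ i\in I\}$ for $I\subseteq I^{\mathcal C}$, and define

$$\omega_R(t)=\sup\bigl\{\operatorname{dist}(x,Z_I)\ \big|\ \|x\|\le R,\ I\subseteq I^{\mathcal C},\ |a_i(x)|\le t\text{ for all }i\in I\bigr\}.$$

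The distance to the empty set is $+\infty$. By compactness, $\omega_R(t)\to0$ as $t\downarrow0$.

**Assumption 1** The positive radii $\varepsilon_{k,1},\dots,\varepsilon_{k,k+1}$ satisfy $\max_l\varepsilon_{k,l}\to0$ and, for every $R>0$,

$$\gamma_k(R):=\max_{1\le l\le k}\frac{\varepsilon_{k,l+1}+\omega_R(\varepsilon_{k,l+1})}{\varepsilon_{k,l}}\to0\qquad(k\to\infty).$$

**Lemma 2** *Radii satisfying Assumption 1 exist for every $C^1$ map $b$. The choice $\varepsilon_{k,l}=k^{-l}$ works for all affine $b$, and $\varepsilon_{k,l}=\exp(-k^l)$ works for all real-analytic $b$.*

*Proof* In general, take $\varepsilon_{k,1}=1/k$ and choose the remaining radii successively so that $\varepsilon_{k,l+1}+\omega_k(\varepsilon_{k,l+1})\le\varepsilon_{k,l}/k$.

For the explicit choices, fix $R$. An index set with $Z_I=\emptyset$ does not contribute to $\omega_R(t)$ for small $t$. If $b$ is affine, linear algebra then gives $\omega_R(t)=O(t)$, so $\gamma_k(R)=O(1/k)$.

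The Łojasiewicz inequality bounds the distance to the nonempty zero set of an analytic function, on a compact set, by a constant times a positive power of its absolute value [17]. Applied to $\sum_{i\in I}a_i^2$, it gives $\omega_R(t)=O(t^\kappa)$ for some $\kappa\in(0,1]$. Hence $\gamma_k(R)=O(\exp(-k(\kappa k-1)))$ for large $k$. □

**Algorithm A**

*Step 0.* Choose radii satisfying Assumption 1 and tolerances $\epsilon_k\downarrow0$. Set $k:=1$.

*Step 1.* Form

$$\Theta_k=\frac1k\sum_{l=1}^k\theta_{\varepsilon_{k,l}},\qquad h_i^k=\Theta_k^{\,1,M_{ii}},\quad i\in I^{\mathcal C}.\tag{8}$$

*Step 2.* Find $x^k\in X$ with $\operatorname{dist}(-\nabla\phi_{h^k}(x^k),\mathcal N_X(x^k))\le\epsilon_k$.

*Step 3.* Set $k:=k+1$ and return to Step 1.

Step 2 has a solution if, for instance, $X$ is nonempty and compact. Formula (8) defines a smoothing sequence whose curves coincide with the half-axes outside a shrinking neighbourhood of the corner. Taking $t=a_i(x)$ in (7), we obtain

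$$(y_{h^k})_i(x)=\Theta_k(a_i(x)).\tag{9}$$

## 4 Global convergence

Let $H(x)$ be the diagonal matrix whose $i$th entry is $1$, $\frac12$ or $0$ according as $a_i(x)$ is positive, zero or negative. The next proof takes limits along a generic ray, as in [18].

**Lemma 3** *For every $x$, we have $H(x)a'(x)\in\partial y(x)$.*

*Proof* Choose $d$ with $\nabla a_i(x)^{\mathrm T}d\ne0$ whenever $\nabla a_i(x)\neq0$. By Rademacher's theorem, $y$ is differentiable at some points $x_j^\pm=x\pm d/j+o(1/j)$. We examine the $i$th row of $y'(x_j^\pm)$.

If $a_i(x)\ne0$, this row tends to the $i$th row of $H(x)a'(x)$ for both signs. If $a_i(x)=0$ and $\nabla a_i(x)\ne0$, it tends to $\nabla a_i(x)^{\mathrm T}$ for one sign and to zero for the other. If $\nabla a_i(x)=0$, it tends to zero for both signs, since $\|\nabla y_i\|\le\|\nabla a_i\|$ at points of differentiability.

Thus $H(x)a'(x)$ is the midpoint of two limiting Jacobians. □

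**Theorem 1** *Suppose that $M$ is a diagonal P-matrix and Assumption 1 holds. Then the sequence (8) is consistent for $b$. Every accumulation point of a sequence generated by Algorithm A is a stationary point of (1).*

*Proof* Let $x^k\to x^*$, fix $R>\|x^*\|$, and write $\gamma_k=\gamma_k(R)$. Let $L$ be a Lipschitz constant of $a$ on the ball of radius $R+1$. Throughout, $k$ is large. By (9),

$$y'_{h^k}(x^k)=\frac1k\sum_{l=1}^kD^{k,l}a'(x^k),\qquad D^{k,l}=\operatorname{diag}\bigl(\theta'_{\varepsilon_{k,l}}(a_i(x^k))\bigr).\tag{10}$$

Call $l$ *good* if none of the numbers $|a_i(x^k)|$ lies in $(\varepsilon_{k,l+1},\varepsilon_{k,l})$. These intervals are disjoint, so at most $m$ indices are not good.

Let $l$ be good and put $I=\{i\mid |a_i(x^k)|\le\varepsilon_{k,l+1}\}$. There is a point $\bar x=\bar x^{k,l}\in Z_I$ with

$$\|\bar x-x^k\|\le\omega_R(\varepsilon_{k,l+1})\le\gamma_k\varepsilon_{k,l}.$$

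For $i\notin I$, we have $|a_i(x^k)|\ge\varepsilon_{k,l}$ and $|a_i(\bar x)-a_i(x^k)|\le L\gamma_k\varepsilon_{k,l}<\varepsilon_{k,l}$. So the $i$th entries of $D^{k,l}$ and $H(\bar x)$ agree. For $i\in I$, the entry of $H(\bar x)$ is $\frac12$, and by (3) that of $D^{k,l}$ differs from $\frac12$ by at most $\gamma_k/2$.

Moreover, $\bar x^{k,l}\to x^*$ uniformly over the good indices. It follows that

$$D^{k,l}a'(x^k)-H(\bar x^{k,l})a'(\bar x^{k,l})\to0$$

uniformly over these indices. By Lemma 3 and the upper semicontinuity of $\partial y$, the good terms of (10) approach $\partial y(x^*)$ uniformly. The other terms are bounded and have total weight at most $m/k$. Since $\partial y(x^*)$ is convex and bounded, consistency follows. The last assertion is Proposition 1. □

*Remark 1* Many scales are unavoidable when all pairs share one profile $\theta$. In Example 1, every element $J$ of $\partial y(x)$ satisfies $J_2=2J_1$, and the smoothed Jacobian violates this relation by $2|\theta'(2x)-\theta'(x)|$. Suppose that $\theta$ is a $\delta$-profile with $\delta\le1/8$, and that $|\theta'(2t)-\theta'(t)|\le\eta$ for all $t$. With $j=\lfloor1/(8\eta)\rfloor$,

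$$\theta'(2^{-j}\delta)-\theta'(-2^{-j}\delta)\ge1-2\delta-2j\eta\ge\tfrac12 .$$

So any Lipschitz constant of $\theta'$ is at least $2^j/(4\delta)$, which is exponential in $1/\eta$.

## 5 Unavoidable spurious minimizers

In this section, $M$ is a nondiagonal P-matrix. Fix $i\ne j$ with $M_{ij}\ne0$. For $p\in\mathcal P$ and $b(x)=-xMp$ with $x\in\mathbb R$, the exact solution is

$$y(x)=x_+\,p,\qquad v(x)=(-x)_+\,Mp .\tag{11}$$

If a smoothing nearly preserves the direction $p$ of $y'$, its $j$th curve must be close to a stretched copy of its $i$th curve. The logarithms of the two stretching factors are

$$\alpha(p)=\log\frac{p_j}{p_i},\qquad\beta(p)=\log\frac{(Mp)_j}{(Mp)_i}.$$

We show that three choices of $p$ make incompatible demands on the curves.

**Lemma 4** *There are $p^1,p^2,p^3\in\mathcal P$ such that the points $(\alpha(p^r),\beta(p^r))$, $r=1,2,3$, are not collinear.*

*Proof* Otherwise, since $\alpha$ is not constant, there are $c>0$ and $\kappa\in\mathbb R$ with

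$$(Mp)_j=c\,(p_j/p_i)^\kappa\,(Mp)_i,\qquad p\in\mathcal P.$$

Vary only $p_j=t$. On an interval of positive $t$, we get

$$M_{jj}t+A_1=c_1M_{ij}t^{\kappa+1}+A_2t^\kappa$$

with constants $A_1,A_2$ and $c_1>0$. Distinct powers of $t$ are linearly independent, so comparison of the highest powers gives $\kappa=0$. Then rows $i$ and $j$ of $M$ are proportional, contrary to $\det M>0$. □

Fix these three vectors from now on.

**Lemma 5** *There is $\eta>0$ with the following property. Let $h$ be an $\eta$-smoothing, and let $b^1,b^2,b^3:\mathbb R\to\mathbb R^m$ be $C^1$ maps such that*

$$\|b^r(x)+xMp^r\|\le\eta,\qquad\|(b^r)'(x)+Mp^r\|\le\eta,\qquad x\in[-1,1].\tag{12}$$

*Then there are $r\in\{1,2,3\}$, $l\in\{2,\dots,m\}$ and $x\in[-1,1]$ such that the solution $y$ of (2) with $b=b^r$ satisfies*

$$\left|\frac{y_l'(x)}{p_l^r}-\frac{y_1'(x)}{p_1^r}\right|>\eta .$$

*Proof* Suppose not. For each $k$ there are then a $(1/k)$-smoothing $h^k$ and three maps satisfying (12) with $\eta=1/k$, for which all the displayed differences are at most $1/k$.

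A. We first attach a measure to each curve. For $l\in I^{\mathcal C}$ and a compact interval $T$, put

$$\tau_l^k(s)=\log\frac{(h^k_l)'(s)}{1-(h^k_l)'(s)}\in[-\infty,\infty],\qquad\lambda_l^k(T)=\int_{\{s\,\mid\,\tau^k_l(s)\in T\}}(h_l^k)'(s)\,ds .$$

For fixed $T$ and large $k$, the domain of integration lies in $[-1/k,1/k]$, so $\lambda_l^k(T)<\infty$. If $0$ is interior to $T$, then also $\lambda_l^k(T)>0$, because the continuous function $(h_l^k)'$ takes the value $\frac12$.

B. We next compare $\lambda_i^k$ with $\lambda_j^k$. Fix $r$, and write $p=p^r$, $\alpha_r=\alpha(p^r)$ and $\beta_r=\beta(p^r)$. Let $y,v,s$ denote the smoothed solution for the $r$th map, and put $\vartheta=y_1'/p_1$. This function is bounded by (5). Uniformly on $[-1,1]$,

$$y'=\vartheta p+O(1/k),\qquad -v'=(1-\vartheta)Mp+O(1/k).\tag{13}$$

Differentiation of (2) gives $y_l'=D_ls_l'$ and $-v_l'=(1-D_l)s_l'$, whence $y_l'v_l'\le0$. By (13), the distance from $\vartheta$ to $[0,1]$ is therefore $O(1/k)$. Consequently, for some $c>0$ and all large $k$,

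$$s_l'=\vartheta p_l+(1-\vartheta)(Mp)_l+O(1/k)\ge c .$$

In particular, $y_l'\ge0$. By (4), (11) and (12), we have $s_l(1)\to p_l$ and $s_l(-1)\to-(Mp)_l$. So we may substitute $s=s_l(x)$ to obtain, for fixed $T$ and large $k$,

$$\lambda_l^k(T)=\int_{\{x\in[-1,1]\,\mid\,\tau^k_l(s_l(x))\in T\}}y_l'(x)\,dx,\qquad\tau_l^k(s_l(x))=\log\frac{y_l'(x)}{-v_l'(x)}.\tag{14}$$

On the set where $\tau_i^k(s_i(x))\in T$, both $y_i'$ and $-v_i'$ are bounded below by a positive constant independent of $k$. By (13), the same is true of $\vartheta$ and $1-\vartheta$ for large $k$. Hence, uniformly on this set,

$$y_j'/y_i'\to e^{\alpha_r},\qquad v_j'/v_i'\to e^{\beta_r},\qquad\tau^k_j(s_j)-\tau^k_i(s_i)\to\alpha_r-\beta_r .$$

It follows from (14) that, for each $\rho>0$ and all large $k$,

$$\lambda_j^k\bigl(T+\alpha_r-\beta_r+[-\rho,\rho]\bigr)\ge e^{\alpha_r-\rho}\,\lambda_i^k(T).\tag{15}$$

The same argument proves (15) with $i,j$ interchanged and $(\alpha_r,\beta_r)$ replaced by $(-\alpha_r,-\beta_r)$.

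C. Let $\mathcal G$ consist of all $(\sigma,\gamma)\in\mathbb R^2$ such that, for every compact interval $T$ and every $\rho>0$,

$$\lambda_i^k\bigl(T+\sigma+[-\rho,\rho]\bigr)\ge e^{\gamma-\rho}\,\lambda_i^k(T)\quad\text{for all large }k.\tag{16}$$

This set is closed under addition. Put $u^r=(\alpha_r-\beta_r,\alpha_r)$. Applying (15) from $i$ to $j$ with index $r$, and then from $j$ to $i$ with index $r'$, gives $u^r-u^{r'}\in\mathcal G$.

By Lemma 4, the vectors $u^2-u^1$ and $u^3-u^1$ are linearly independent. So $\mathcal G$ contains a lattice of rank two. Choose $R>0$ such that every point of $\mathbb R^2$ is within distance $R$ of this lattice.

Let $T_0=[-3R,3R]$, and let $T=[t-R,t+R]$ with $t\in\{-2R,0,2R\}$. Choose a lattice point $(\sigma,\gamma)$ within distance $R$ of $(-t,\,2R+\log4)$. Then $T+\sigma+[-R,R]\subseteq T_0$ and $\gamma-R\ge\log4$. By (16) with $\rho=R$, we get $\lambda^k_i(T)\le\frac14\lambda_i^k(T_0)$ for large $k$.

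The three intervals $T$ cover $T_0$, so $\lambda_i^k(T_0)\le\frac34\lambda_i^k(T_0)$. This contradicts $0<\lambda_i^k(T_0)<\infty$. □

With $\eta$ from Lemma 5, define the linear forms

$$w^{r,l}(y)=\frac2\eta\left(\frac{y_l}{p_l^r}-\frac{y_1}{p_1^r}\right),\qquad r=1,2,3,\quad l=2,\dots,m.$$

**Theorem 2** *Let $M$ be a nondiagonal P-matrix, and let $X=\mathbb R$. There is $\delta_0>0$ such that the following statements hold.*

(1) *Each of the $6(m-1)$ problems with $b(x)=-xMp^r$ and $f=x\pm w^{r,l}(y)$ has $\phi(x)=x$. For every $\delta_0$-smoothing $h$, at least one of the corresponding functions $\phi_h$ has a local minimizer in $(-1,1)$.*

(2) *There are $C^\infty$ data $f,b$ with $\phi(x)=x$, and a bounded interval, such that $\phi_h$ has a local minimizer in this interval for every $\delta_0$-smoothing $h$.*

*Proof* (1) By (11), $w^{r,l}(y(x))=0$, so $\phi(x)=x$. Let $h$ be a $\delta$-smoothing with $\delta\le\eta$ small. At $x=1$, we have $s=p^r+O(\delta)$ and hence $D=E+O(\delta)$. By (5), $y_h'(1)=p^r+O(\delta)$. Thus $\phi_h'(1)=1+O(\delta)>0$ for all the problems, with constants independent of $h$.

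Lemma 5 gives $r,l$, a sign and a point $x_0\in[-1,1]$ with $\phi_h'(x_0)<-1$. Then $x_0<1$, and the minimum of $\phi_h$ on $[x_0,1]$ is attained in the interior.

(2) Enumerate the problems in (1) as $(b_\nu,\ x+w_\nu(y))$, $1\le\nu\le6(m-1)$. Choose a $C^\infty$ map $b$ with $b(x)=b_\nu(x-5\nu)$ for $|x-5\nu|\le2$. Let $\zeta$ be a $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$f(x,y)=x+\sum_\nu\zeta(x-5\nu)\,w_\nu(y).$$

Every summand vanishes on the feasible set, so $\phi(x)=x$. On $[5\nu-1,5\nu+1]$, the smoothed problem is a translate of the $\nu$th smoothed problem. The assertion now follows from (1). □

**Corollary 1** *For a P-matrix $M$, the following statements are equivalent.*

(i) *$M$ is diagonal.*

(ii) *Every $C^1$ map $b$ has a consistent smoothing sequence.*

(iii) *One smoothing sequence is consistent for all real-analytic maps $b$.*

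(iv) *One smoothing sequence is consistent for all linear maps $b:\mathbb R\to\mathbb R^m$.*

(v) *Every problem (1) with this matrix has a smoothing sequence for which all accumulation points of local minimizers of the problems (6) are stationary.*

*Proof* Lemma 2 and Theorem 1 show that (i) implies (ii) and (iii). Clearly (iii) implies (iv), and (ii) implies (v) by Proposition 1.

Suppose that $M$ is not diagonal. For any smoothing sequence, one of the problems in Theorem 2(1) has smoothed local minimizers in $(-1,1)$ for infinitely many $k$. This problem has no stationary point, so (iv) fails by Proposition 1. Statement (v) fails by Theorem 2(2). □

The nonlinear functions in Theorem 2(2) can be replaced by additional complementarity pairs. These pairs are smoothed too, which is why Lemma 5 allows the perturbations (12).

**Theorem 3** *There is a problem (1) with $X=\mathbb R\times[-1,1]$, $m=12$ and affine $f,b$ that has no stationary point, and for which the following holds. For some $\delta_0>0$ and some bounded set, every $\delta_0$-smoothing has a local minimizer of (6) in that set.*

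*Proof* Take a nondiagonal $2\times2$ P-matrix $M_0$, with its vectors $p^r$ and forms $w^r=w^{r,2}$. Denote the upper-level variables by $(x,t)$, and put $A_r=[5r-2,5r+2]$ for $r=1,2,3$.

An equation $u=e_+$ can be written as $0\le u\perp u-e\ge0$. Smoothing this pair with a profile $\theta$ turns it into $u=\theta(e)$. We introduce four groups of lower-level variables.

First, take the six variables $(x-c)_+$, where $c$ is an endpoint of some $A_r$. Every continuous piecewise affine function with breakpoints only at these endpoints is affine in $x$ and these six variables. The functions $q$, $g_r$ and $\ell$ below are of this type.

Second, let $y\in\mathbb R^2$ solve $0\le M_0y+q(x)\perp y\ge0$, where $q(x)=-(x-5r)M_0p^r$ on $A_r$. Then $w^r(y(x))=0$ on $A_r$.

Third, choose $G$ with $G\ge1+|w^r(y(x))|$ for all $r$ and all $x\in A_1\cup A_2\cup A_3$. Let $g_r=G$ on $A_r$ and $g_r=-G$ on the other two intervals. Introduce

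$$u_r=\bigl(w^r(y)+g_r(x)\bigr)_+,\qquad r=1,2,3,$$

and abbreviate $W=u_1+u_2+u_3-G$. As a function of $x$, $W$ vanishes on each $A_r$ and has a global Lipschitz constant $L$.

Fourth, introduce $\xi=(W+t)_+$.

The resulting $12\times12$ matrix is block triangular with P-matrices on its diagonal, so it is a P-matrix. Let $\ell$ have slope $1$ on the intervals $A_r$ and slope $1+L$ elsewhere. The objective $f=\ell+W+t-2\xi$ is affine in the variables, and

$$\phi(x,t)=\ell(x)-|W(x)+t| .$$

The function $\phi(x,t)-x$ is nondecreasing in $x$. Thus every element of $\partial\phi$ has first component at least $1$, whereas normal vectors to $X$ have first component zero. There is no stationary point.

Now apply a $\delta$-smoothing to all twelve pairs, with $\delta$ small. Consider the region $|x-5r|\le1$, $\frac12\le|t|\le1$. By (4), the arguments of the profiles in the first, third and fourth groups stay bounded away from zero there. Hence the smoothed versions of $q,g_r,\ell$ differ from the exact ones by $O(\delta)$ in value and derivative.

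Let $\hat y(x)$ be the smoothed solution of the second group. It does not depend on $t$, and its derivative is bounded by (5). The chain rule gives

$$\frac{\partial\phi_h}{\partial x}=1-\operatorname{sgn}(t)\,w^r(\hat y'(x))+O(\delta),\qquad\frac{\partial\phi_h}{\partial t}=-\operatorname{sgn}(t)+O(\delta).\tag{17}$$

The three translates of the smoothed map $q$ satisfy (12). By Lemma 5, $|w^r(\hat y'(x_0))|>2$ for some $r$ and some $x_0$ with $|x_0-5r|\le1$. So $\partial\phi_h/\partial x<0$ at $(x_0,t_0)$ for one choice of $t_0\in\{-1,1\}$. As in the proof of Theorem 2, this derivative is positive at $(5r+1,t_0)$.

Therefore $\phi_h(\cdot,t_0)$ has a local minimizer $\bar x\in(x_0,5r+1)$. The second formula in (17) shows that $\phi_h(x,t)\ge\phi_h(x,t_0)$ for feasible $(x,t)$ near $(\bar x,t_0)$. So $(\bar x,t_0)$ is a local minimizer of (6). □

## 6 Smoothing adapted to a linear lower level

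The problems in Theorems 2(2) and 3 test the same curves at several degenerate points. We now take $b(x)=Bx$, so that the solution map is determined by its behaviour near the origin, and we allow the curves to depend on both $M$ and $B$.

**Proposition 2** *If $n=1$, then for every P-matrix $M$ and every $B\in\mathbb R^m$ there is a smoothing sequence that is consistent for $b(x)=Bx$.*

*Proof* Let $(y^\pm,v^\pm)$ be the exact solutions at $x=\pm1$. Then $y(x)=x_+y^++(-x)_+y^-$, and $\partial y(0)$ is the segment from $-y^-$ to $y^+$. With $\theta=\theta_1$, put

$$(\tilde y,\tilde v)(x)=\theta(x)(y^+,v^+)+\theta(-x)(y^-,v^-).$$

Since $\theta(x)-\theta(-x)=x$, we have $\tilde v=M\tilde y+Bx$ and $\tilde y'(x)\in\partial y(0)$. Also, $\tilde y'(x)=y'(x)$ for $|x|\ge1$.

Call $i$ *switching* if $y_i^+v_i^->0$ or $y_i^-v_i^+>0$. For such an index, $(\tilde y_i,\tilde v_i)$ traces a curve of the form (7), and we let $h_i$ be its profile. For any other index, $(\tilde y_i,\tilde v_i)$ stays on one closed half-axis, and we take $h_i=\theta_\rho$ with $0<\rho\le1$.

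By (4), $\|y_h-\tilde y\|\le C\rho$ on $\mathbb R$. By (5),

$$(E-D+DM)(\tilde y'-y_h')=(E-D)\tilde y'+D\tilde v' .\tag{18}$$

We claim that the right side tends to zero uniformly as $\rho\to0$. For a switching index, its component is

$$\bigl(D_i-h_i'(\tilde y_i-\tilde v_i)\bigr)(\tilde v_i'-\tilde y_i').$$

This tends to zero uniformly, because $h_i'$ is uniformly continuous and independent of $\rho$.

For another index, suppose that $\tilde v_i\equiv0$; the case $\tilde y_i\equiv0$ is symmetric. The component is $(1-D_i)\tilde y_i'$, and $D_i=1$ unless $\tilde y_i=O(\rho)$. A nonnegative function $u$ on $\mathbb R$ with an $L$-Lipschitz derivative satisfies $(u')^2\le2Lu$. So this component is $O(\sqrt\rho)$, and the claim is proved.

By (5) and (18), $y_h'\to\tilde y'$ uniformly. Take $\rho=1/k$ and $h^k_i(s)=h_i(ks)/k$. This is a smoothing sequence, and $y'_{h^k}(x)=\tilde y'(kx)+o(1)$ uniformly in $x$. It is therefore consistent. □

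For two upper-level variables, consider the lower-level problem of minimizing

$$Q(x,y)=(y_1+y_2-x_1)^2+(y_3+y_4-x_2)^2+(y_2-y_3)^2+y_1y_4+(y_5-x_1)^2$$

over $y\ge0$. Its optimality conditions have the form in (1), with $v=\nabla_yQ=My+Bx$ given by

$$
\begin{aligned}
v_1&=2(y_1+y_2-x_1)+y_4,& v_2&=2(y_1+y_2-x_1)+2(y_2-y_3),\\
v_3&=2(y_3+y_4-x_2)-2(y_2-y_3),& v_4&=2(y_3+y_4-x_2)+y_1,\\
v_5&=2(y_5-x_1).
\end{aligned}\tag{19}
$$

**Theorem 4** *The matrix $M$ in (19) is symmetric positive definite, and no smoothing sequence is consistent for $b(x)=Bx$. More precisely, for every smoothing sequence there are a linear objective $f$ and points $x^k\to0$ such that $\phi$ is a nonzero linear function, while $\nabla\phi_{h^k}(x^k)\to0$ along a subsequence.*

*Proof* A. The matrix $M$ is the Hessian of $Q(0,\cdot)$. By the Cauchy–Schwarz inequality, the first three squares in $Q(0,y)$ sum to at least $(y_1-y_4)^2/3$. Hence

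$$Q(0,y)\ge\tfrac13\bigl(y_1^2+y_1y_4+y_4^2\bigr)\ge0 .$$

If $Q(0,y)=0$, then $y_1=y_4=0$, and the definition of $Q$ gives $y=0$. So $M$ is positive definite.

Substitution in (19) verifies that the exact solution is

$$y_2=y_3=\min\{(x_1)_+,(x_2)_+\},\quad y_1=(x_1)_+-y_2,\quad y_4=(x_2)_+-y_3,\quad y_5=(x_1)_+ .$$

Thus the linear forms

$$y_2-y_3\qquad\text{and}\qquad y_5-y_1-y_2\tag{20}$$

vanish on the feasible set. At the exact solution,

$$s_5=(x_1)_+-2(-x_1)_+,\qquad s_4=(x_2)_+-2(-x_2)_+-(x_1)_+ .$$

B. Let $\{h^k\}$ be a smoothing sequence. By (4), the smoothed values of $s_4,s_5$ differ from these by $O(\delta_k)$. The fifth smoothed equation involves only $y_5$ and $x_1$. So for large $k$, the intermediate value theorem gives $x_1^k=O(\delta_k)$ with $D_5=\frac12$. Keeping $x_1^k$ fixed, it then gives $x_2^k=O(\delta_k)$ with $D_4=\frac12$.

Pass to a subsequence along which the slope matrices converge to $D$ and $y'_{h^k}(x^k)\to J$. With $V=MJ+B$, and with subscripts denoting rows, (5) gives

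$$(1-D_l)J_l+D_lV_l=0\quad(l=1,\dots,5),\qquad D_4=D_5=\tfrac12 .\tag{21}$$

C. Suppose that $J_2=J_3$ and $J_5=J_1+J_2$. Let $e_1,e_2$ be the unit row vectors, and put $P=J_5-e_1$ and $S=J_3+J_4-e_2$. By (19),

$$V_1=2P+J_4,\qquad V_2=V_5=2P,\qquad V_3=2S,\qquad V_4=2S+J_1 .$$

The fifth equation of (21) gives $J_5=\frac23e_1$ and $P=-\frac13e_1$. The second becomes $(1-D_2)J_2=\frac23D_2e_1$. Hence $D_2\ne1$ and $J_2$ is a multiple of $e_1$. So are $J_1$ and $J_3$.

The fourth equation now shows that the second components of $J_4$ and $S$ are $\frac23$ and $-\frac13$. The second components of the first and third equations then give $D_1=D_3=0$. Therefore $J_1=J_3=0$, and $J_5=J_1+J_2=0$. This contradicts $J_5=\frac23e_1$.

D. It follows that one of the forms (20), say $w^{\mathrm T}y$, has $c:=J^{\mathrm T}w\ne0$. For $f=w^{\mathrm T}y-c^{\mathrm T}x$, we have $\phi(x)=-c^{\mathrm T}x$, whereas $\nabla\phi_{h^k}(x^k)\to J^{\mathrm T}w-c=0$ along the subsequence. By Proposition 1 with $X=\mathbb R^2$, the sequence is not consistent. □

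*Remark 2* In Theorem 4, the objective depends on the smoothing sequence, and the points $x^k$ are only asymptotically stationary. In Theorems 2(2) and 3, the problem is fixed first, and the points are exact local minimizers.

## 7 Conclusions

For lower levels $My+b(x)$ with a P-matrix $M$, we have determined when the individual complementarity conditions can be smoothed without creating spurious limits. This is possible for all data exactly when $M$ is diagonal, and averaging the rounding of [2] over separated radii then achieves it. For every other P-matrix, there are problems on which each sufficiently fine smoothing has a local minimizer although the original problem has no stationary point. Hence a theorem asserting stationarity of all limits of smoothed solutions needs an additional hypothesis, such as LLSC, whichever smoothing function in Definition 2 is used.

The negative results concern the minimizers that the smoothed problems possess. They do not say that every run of a particular algorithm reaches one of them, and they do not cover relaxations by inequalities.
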